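\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ini}{in}

\title[How much parallelism does completeness need?]
{The Exact Exponent of Complete Hybrid Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hybrid learner of Mondal and Ghosh runs several lanes in parallel, and each
lane runs a list of rule tables in sequence. A table that hangs stops its lane.
They show that complete hybrids exist, but give neither an algorithm to build
one nor a bound on the parallelism saved. We determine the possible saving.
Suppose that no input hangs more than $h\ge2$ of the $n$ tables, and that a
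table may be listed in $c>h$ lanes. Then $n^{1/d+o(1)}$ lanes are necessary and
sufficient, where $d=\lfloor c/h\rfloor+\lceil c/h\rceil$. The constructions are
explicit, and the lower bound holds even for designers that read the tables.
Cover-free families, which ignore the order within a lane, reach only
$d=\lceil c/h\rceil$. The same exponent governs zero-error cascaded group
testing with at most $c$ tests per item. We also obtain the leading constant of
the optimal running time, and the evolutionarily stable number of copies of a
table when lanes have a price.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A system that learns by collecting programs will sooner or later collect one
that fails to halt. Mondal and Ghosh \cite{mg} built a theory of natural
parallelism on this difficulty. Their learner owns $n$ rule tables, and is
\emph{complete} if it accepts every string that one of the tables accepts. A
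simulation, once started, is never interrupted. Running the tables one after
another can therefore lose strings, while running all of them at once cannot.

Between these extremes they place a hybrid \cite[Theorem 4.5]{mg}, in which
groups of tables run side by side and each group runs in sequence. We call the
groups \emph{lanes}. Their grouping needs to know which table hangs on which
string, and it may use all $n$ lanes. It leaves two freedoms unused. A table can
be listed in several lanes, and the order within each lane can be chosen.

\emph{If we know only that no string hangs more than $h$ tables, and each table
may be listed $c$ times, how few lanes make a complete learner?}

One line of earlier work limits the copies and ignores the order. It gives each
table a set of $c$ lanes that is not covered by the sets of any $h$ other
tables. These are the superimposed codes of Kautz and Singleton \cite{ks}, also
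called cover-free families. For fixed $c$ and $h$, the largest such family on
$k$ lanes has $\Theta(k^{\lceil c/h\rceil})$ members, by Erd\H{o}s, Frankl and
F\"uredi \cite{eff}. Frankl and F\"uredi \cite{ff} studied the leading constant,
and Inan, Kairouz and \"Ozg\"ur \cite{iko} the dependence on $h$.

A second line uses the order and does not limit the copies. Dushnik \cite{du}
asked for permutations such that every element precedes any $h$ others in one of
them. Spencer \cite{sp}, with a construction of Hajnal, showed that
$\Theta(\log\log n)$ permutations are needed and suffice for fixed $h\ge2$. The
same condition has recently appeared in cascaded group testing \cite{mkb},
whose small-error form is treated in \cite{mkj}. In these permutation systems
the number of copies of a table grows with $n$.

The two lines touch in work on sequences any two of which list their common
symbols in opposite orders. Marcus and Tardos \cite{mt} studied such sequences
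in connection with curves that cross at most twice. A lemma of Burgess,
Danziger, Horsley and Javed on directed packings \cite[Lemma 4.1]{bdhj}, applied
to all triples of lanes, fits $\binom k3$ tables in $k$ lanes when
$(c,h)=(3,2)$. We know of no earlier determination of the exponent for general
$c$ and $h$.

\emph{How much is the order within a lane worth?}

We show that it nearly doubles the exponent. For all $c>h\ge2$, the largest
number of tables that $k$ lanes can hold is
\[
 k^{\lfloor c/h\rfloor+\lceil c/h\rceil+o(1)} .
\]
The bounds match up to a constant factor unless $h\ge3$ and
$c\in\{3h,4h,\dots\}$. Those multiples of $h$ are the delicate cases. There the
lower and upper bounds on the number of lanes differ by a factor
$2^{O(\sqrt{\log n})}$.

Section \ref{learning} turns completeness into a combinatorial condition, and
shows that no algorithmic designer can avoid it. Section \ref{models} constructs
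the learners. Section \ref{comparison} proves that they are optimal in lanes and
in time, and compares them with learners that make no use of order. In Section
\ref{evolution} we charge for lanes and find the stable strategy.

\section{Learning With Tables That Hang}\label{learning}

Write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$. In asymptotic statements
$c$ and $h$ are fixed, and implied constants may depend on them.

A rule table is a Turing machine program. On a given string it accepts, rejects,
or \emph{hangs}, that is, runs forever. A list $r_1,\dots,r_n$ of tables is
\emph{$h$-bounded} if every string hangs at most $h$ of them. Different strings
may hang different tables. We refer to tables by their indices.

\begin{definition}\label{wiring}
\textbf{Wiring and Hybrid Learner.}

A lane is a sequence of distinct elements of $[n]$, and a wiring is a finite
list of lanes. The number of copies of a table is the number of lanes containing
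it. On an input string all lanes start together. Each simulates its tables in
order, and moves on only when the current table rejects. The learner accepts as
soon as some simulation accepts. It is complete if it accepts every string
accepted by at least one of $r_1,\dots,r_n$.
\end{definition}

As in \cite{mg}, the lanes exchange nothing except the signal of acceptance. The
sequential, parallel and hybrid learners of \cite{mg} are all wirings with one
copy of each table.

\begin{definition}\label{safe}
\textbf{Blocking and Safety.}

Let the table $e$ lie in a lane. A set $H\subseteq[n]\setminus\{e\}$ blocks $e$
in that lane if some member of $H$ precedes $e$ there. A wiring is $h$-safe if,
for every $e$ and every $H\subseteq[n]\setminus\{e\}$ with $|H|\le h$, there is
a lane containing $e$ in which $H$ does not block $e$.
\end{definition}

Safety takes no account of what the tables compute. One might hope to do better
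by inspecting them, but in the worst case this is of no help. The second part of
the next theorem extends \cite[Theorem 3.2]{mg} from one lane to many.

\begin{theorem}\label{designer}
\textbf{Safety Is Sufficient and Unavoidable.}

Fix $n$ and $h$.
\begin{enumerate}
\item An $h$-safe wiring is complete for every $h$-bounded list of $n$ tables.
\item Suppose that an algorithm $\mathcal D$, given any $h$-bounded list of $n$
tables, outputs a wiring that is complete for that list. Then on some
$h$-bounded list the output of $\mathcal D$ is $h$-safe.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $r_e$ accept a string, and let $H$ be the set of tables that hang on it.
In some lane containing $e$, every table before $e$ halts. That lane accepts,
either at $e$ or earlier.

(2) By Kleene's recursion theorem there are tables $r_1,\dots,r_n$ that have
access to the whole list and behave as follows. On input $x$, the table $r_i$
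simulates $\mathcal D(r_1,\dots,r_n)$ for $|x|$ steps. It rejects unless this
produces a wiring that is not $h$-safe. In that case it finds the
lexicographically first pair $(e,H)$ violating Definition \ref{safe}. It then
accepts if $i=e$, hangs if $i\in H$, and rejects otherwise.

This list is $h$-bounded whatever $\mathcal D$ does. So $\mathcal D$ outputs a
wiring that is complete for it. If that wiring were not $h$-safe, every long
enough string would be accepted by $r_e$ alone, and no lane would reach $e$.
This contradicts completeness.
\end{proof}

Thus a lower bound for safe wirings is a worst-case lower bound for every
algorithmic designer.

\begin{definition}\label{costs}
\textbf{Lanes and Time.}

$K(n,c,h)$ is the least number of lanes in an $h$-safe wiring of $n$ tables with
at most $c$ copies of each. $T(n,k,h)$ is the least possible length of the
longest lane in an $h$-safe wiring of $n$ tables with at most $k$ lanes.
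\end{definition}

If every halting simulation takes one unit of time, then $T$ is the optimal
worst-case time to accept. Indeed, a wiring that always accepts within time
$\tau$ remains safe when each lane is truncated after $\tau$ entries.

Two cases are immediate. If $c\le h$, every table must be first in some lane, so
$K(n,c,h)=n$. If $h=1$ and $c\ge2$, one lane and its reverse suffice. From now
on $h\ge2$.

\section{Practical Models Of The Hybrid Learner}\label{models}

We name each table by a vector and divide the lanes into $c$ \emph{columns}. In
each column a linear form of the name selects the lane, and an order on names
selects the place in that lane. Whether one table blocks another will then
depend only on the difference of their names. Integer vectors are enough for
most $c$. For the multiples of $h$ we use vectors of polynomials in a variable
$z$.

\begin{definition}\label{scheme}
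\textbf{Scheme and Shadow.}

A scheme of dimension $d$ with $c$ columns assigns to each $p\in[c]$
\begin{enumerate}
\item a linear form $\ell_p$ in $d$ variables with integer coefficients,
\item a translation-invariant total order $\prec_p$ on $\Z^d$,
\item nonnegative integer weights $w_p=(w_{p,1},\dots,w_{p,d})$.
\end{enumerate}
For $g\in\Z[z]^d$ put $g^{[p]}=(z^{w_{p,1}}g_1,\dots,z^{w_{p,d}}g_d)$, regarded
as a polynomial in $z$ with coefficients in $\Z^d$. For $g\ne0$, let $\deg_p g$
be its degree and $\ini_p g\in\Z^d\setminus\{0\}$ its leading coefficient. The
shadow of $g$ is
\[
 B(g)=\{p\in[c] : \ell_p(\ini_p g)=0 \text{ and } \ini_p g\prec_p 0\}.
\]
Put $\deg_p0=-\infty$ and $B(0)=\varnothing$. The scheme is $h$-safe if no $h$
shadows cover $[c]$. It is flat if all its weights are zero.
\end{definition}

In a flat scheme $\ini_p g$ does not depend on $p$, so every shadow is the
shadow of a vector in $\Z^d$. We often specify an order by a list of linear
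forms whose only common zero is the origin. Then $v\prec0$ means that the first
nonzero value in the list is negative.

The count in the next proof balances the number of digits against their size, as
in Behrend's construction \cite{be}.

\begin{theorem}\label{realize}
\textbf{A Safe Scheme Gives Safe Wirings.}

Fix an $h$-safe scheme of dimension $d$ with $c$ columns. For every $n\ge2$
there is an $h$-safe wiring of $n$ tables, with $c$ copies of each, that has at
most $n^{1/d}\,2^{O(\sqrt{\log n})}$ lanes. If the scheme is flat, $O(n^{1/d})$
lanes suffice. The implied constants depend only on the scheme.
\end{theorem}

\begin{proof}
Give the tables distinct names in $\Z[z]^d$. The \emph{label} of a name $f$ in
column $p$ is the polynomial $\ell_p(f^{[p]})\in\Z[z]$. For each column and each
label that occurs in it, form a lane from the tables with that label. In this
lane put $f$ before $e$ when $\ini_p(f-e)\prec_p0$. This is a total order, since
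it compares the coefficients of $f^{[p]}$ and $e^{[p]}$ lexicographically from
the highest power down. Every table lies in exactly one lane of each column.

Suppose that $f$ precedes $e$ in a lane of column $p$. Their labels agree, so
$\ell_p$ vanishes on every coefficient of $(f-e)^{[p]}$, including the leading
one. Hence $p\in B(f-e)$. If at most $h$ tables blocked $e$ in all its lanes,
at most $h$ shadows would cover $[c]$. So the wiring is $h$-safe.

It remains to choose the names. Let $Q(m,M)$ consist of the vectors whose
entries have degree less than $m$ and coefficients in $\{0,\dots,M-1\}$. It has
$M^{dm}$ elements. Let $W$ be the largest weight, and let $A\ge1$ bound the sum
of the absolute values of the coefficients of each $\ell_p$. A label of a member
of $Q(m,M)$ has degree less than $m+W$, and its coefficients have absolute value
at most $A(M-1)$. These names therefore use at most
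\begin{equation}\label{count}
 c\,(2AM)^{m+W}
\end{equation}
lanes.

Put $Q_j=Q(j,2^j)$ for $j\ge1$, and draw the names from the first $Q_j$ with at
least $n$ elements. Since $|Q_j|=2^{dj^2}$, we have $j\le\sqrt{(\log n)/d}+1$.
Then \eqref{count} is $2^{j^2+O(j)}\le n^{1/d}\,2^{O(\sqrt{\log n})}$. For a
flat scheme put $Q_j=Q(1,2^j)$ instead. Then $W=0$ and $2^j\le2n^{1/d}$, so
\eqref{count} is at most $4cA\,n^{1/d}$.
\end{proof}

The sets $Q_j$ are nested, so names can be handed out from $Q_1$, then from
$Q_2\setminus Q_1$, and so on, without knowing $n$. A newly learned table is
inserted into $c$ lanes, some of which may be new. The old tables keep their
lanes and their relative order. These learners thus grow by addition alone, as
the learning axiom of \cite{mg} asks.

Our first scheme is the polynomial construction of Kautz and Singleton
\cite{ks}, carried out over the integers, where graphs through a common point
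can be ordered. For $t=1$ it expresses the familiar fact that two parabolas
exchange their order of slopes between their two crossings (compare \cite{mt}).
Such grids of integer curves are standard in incidence geometry, following
Elekes \cite{el}.

\begin{theorem}\label{odd}
\textbf{Schemes of Odd Dimension.}

For all $t,c\ge1$ there is a flat scheme of dimension $2t+1$ with $c$ columns
in which every shadow has at most $t$ elements. It is $h$-safe whenever $c>ht$.
\end{theorem}

\begin{proof}
Identify $\Z^{2t+1}$ with the integer polynomials $v(x)$ of degree at most $2t$.
Let $\ell_p(v)=v(p)$, and define $\prec_p$ by the list
$(v(p),v'(p),\dots,v^{(2t)}(p))$. For $v\ne0$, we have $p\in B(v)$ exactly when
$v(p)=0$ and $v$ is negative immediately to the right of $p$.

Let $p_1<\dots<p_s$ belong to $B(v)$. For $i\ge2$, the polynomial has the same
sign just after $p_{i-1}$ and just after $p_i$. The number of its roots in
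$(p_{i-1},p_i]$, counted with multiplicity, is therefore even. It is positive
because $p_i$ is a root. Together with $p_1$ this gives at least $2s-1$ roots.
So $2s-1\le2t$, and $s\le t$.
\end{proof}

At $c=ht$ this theorem gives only dimension $2t-1$, and we want $2t$. Shadows of
size $t$ cannot be avoided in that dimension. Any $2t-1$ labels vanish together
at some $g\ne0$, and those columns are divided between $B(g)$ and $B(-g)$. We
must instead stop $h$ shadows of size $t$ from partitioning the columns. We do
so by keeping one column out of all of them.

\begin{definition}\label{lopsided}
\textbf{Lopsided Scheme.}

A scheme is $t$-lopsided if every shadow has at most $t$ elements, and every
shadow containing column $1$ has at most $t-1$ elements.
\end{definition}

A $t$-lopsided scheme with $ht$ columns is $h$-safe. If one of $h$ shadows
contains column $1$, their union has at most $ht-1$ elements.

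\begin{theorem}\label{flat-even}
\textbf{Two Flat Schemes of Even Dimension.}

\begin{enumerate}
\item For every $c$ there is a flat $2$-lopsided scheme of dimension $4$ with
$c$ columns.
\item For every $t\ge2$ there is a flat $t$-lopsided scheme of dimension $2t$
with $2t$ columns.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Identify $\Z^4$ with the polynomials $v=a_3x^3+a_2x^2+a_1x+a_0$. The forms,
and the lists defining the orders, are
\[
\begin{array}{lll}
 p=1: & \ell_1(v)=a_3, & (-a_3,\,-a_2,\,-a_1,\,-a_0),\\[2pt]
 p\ge2: & \ell_p(v)=v(p), & (a_2+3pa_3,\;a_3,\;a_2,\;a_1,\;a_0).
\end{array}
\]
Let $v\ne0$, and suppose first that $a_3=0$. If the leading coefficient of $v$
is positive, then $B(v)=\{1\}$. If it is negative, then $1\notin B(v)$, and
$B(v)$ consists of roots of $v$, of which there are at most two.

Now suppose that $a_3\ne0$, so that $1\notin B(v)$. If $p<q<r$ belonged to
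$B(v)$, we would have $v=a_3(x-p)(x-q)(x-r)$ and $a_2=-a_3(p+q+r)$. The first
entries of the lists at $p$ and at $r$ would be
\[
 a_3(2p-q-r)\qquad\text{and}\qquad a_3(2r-p-q).
\]
These are nonzero and have opposite signs, a contradiction.

(2) We use lexicographic orders with signs, as in Hajnal's construction
\cite{sp}. For each $i\in[2t]$ choose a set $S_i\subseteq[2t]\setminus\{1,i\}$
of size $t$. This is possible since $2t-2\ge t$. Put $\varepsilon_{p,i}=1$ if
$p\in S_i$ and $\varepsilon_{p,i}=-1$ otherwise. Let $\ell_p(v)=v_p$, and define
$\prec_p$ by the list $(\varepsilon_{p,1}v_1,\dots,\varepsilon_{p,2t}v_{2t})$.

Let $v_i$ be the first nonzero coordinate of $v$. Then $i\notin B(v)$. If
$v_i<0$, then $B(v)\subseteq S_i$, which has size $t$ and omits column $1$. If
$v_i>0$, then $B(v)\subseteq[2t]\setminus(S_i\cup\{i\})$, which has size $t-1$.
\end{proof}

The remaining cases need the weights. We add two coordinates whose weights rise
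steeply along the columns. In the early columns they are too small to affect
the leading coefficient, and the old scheme decides. In the later columns they
take over, and they contribute at most one column to a shadow. Letting different
terms dominate at different scales is the idea behind Newton polygons and Viro's
patchworking \cite{vi}.

\begin{theorem}\label{lift}
\textbf{Lifting a Lopsided Scheme.}

Let $t\ge2$. If there is a $t$-lopsided scheme of dimension $d$ with $c$
columns, then there is a $(t+1)$-lopsided scheme of dimension $d+2$ with $c$
columns. Consequently, for every $t\ge2$ and every $c$, there is a $t$-lopsided
scheme of dimension $2t$ with $c$ columns.
\end{theorem}

\begin{proof}
Let $u$ be an integer greater than every weight of the given scheme. We mark the
data of the new scheme with primes. For $(v,\xi,\eta)\in\Z^d\times\Z\times\Z$,
put
\[
 \ell'_p(v,\xi,\eta)=\ell_p(v)+\xi+\eta,\qquad w'_p=(w_p,\;up,\;2up).
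\]
Declare $(v,\xi,\eta)\prec'_p0$ if $\eta<0$, or if $\eta=0$ and $\xi<0$, or if
$\eta=\xi=0$ and $v\prec_p0$.

Take a nonzero $y=(g,a,b)\in\Z[z]^d\times\Z[z]\times\Z[z]$. If $a=b=0$, then
$B'(y)=B(g)$ and there is nothing to prove. Otherwise put
\[
 m_p=\max(\deg a+up,\ \deg b+2up),
\]
with $\deg0=-\infty$. Call column $p$ \emph{early} if $m_p<\deg_pg$, and
\emph{late} if $m_p\ge\deg_pg$. For $q>p$ we have $m_q\ge m_p+u$. If $g\ne0$ we
also have $\deg_qg<\deg_pg+u$, by the choice of $u$. Hence, whether or not
$g=0$,
\begin{equation}\label{late}
 p\text{ is late and }q>p\quad\Longrightarrow\quad m_q>\deg_qg .
\end{equation}
In particular, every column after a late one is late.

In an early column $\ini'_py=(\ini_pg,0,0)$. So the early columns of $B'(y)$ all
belong to $B(g)$.

We claim that $B'(y)$ contains at most one late column. Suppose that it contains
two, $p<q$. By \eqref{late}, $\ini'_qy=(0,\xi,\eta)$ for some
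$(\xi,\eta)\ne(0,0)$. Since $q\in B'(y)$, we have $\xi+\eta=0$, and then
$\eta<0<\xi$. As both numbers are nonzero, they are the leading coefficients of
$a$ and $b$, and
\[
 \deg a+uq=\deg b+2uq .
\]
Since $p<q$, it follows that $\deg a+up>\deg b+2up$. Since $p$ is late, also
$\deg a+up=m_p\ge\deg_pg$. Therefore $\ini'_py=(v,\xi,0)$ for some $v\in\Z^d$.
This vector is positive in the order $\prec'_p$, because $\xi>0$. That
contradicts $p\in B'(y)$ and proves the claim.

Thus $|B'(y)|\le|B(g)|+1\le t+1$. Suppose finally that $1\in B'(y)$. If column
$1$ is early, then $1\in B(g)$, so $|B'(y)|\le(t-1)+1=t$. If column $1$ is late,
then all columns are late, so $|B'(y)|=1$. The new scheme is therefore
$(t+1)$-lopsided.

The last assertion follows by induction from Theorem \ref{flat-even}(1).
\end{proof}

\section{Comparisons of Hybrid Strategies}\label{comparison}

We now show that no wiring, algebraic or otherwise, has a better exponent than
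those of the previous section. The first step applies the counting argument
behind Spencer's $\log\log n$ bound \cite{sp} to a few lanes at a time.

\begin{theorem}\label{two}
\textbf{Two Tables Block Almost Any Table in a Few Lanes.}

Consider any wiring with $k$ lanes, and let $d\ge1$. All but at most
$2^{2^d}k^d$ tables $e$ have the following property. For every set $D$ of at
most $d$ lanes containing $e$, some set of at most two tables blocks $e$ in all
lanes of $D$.
\end{theorem}

\begin{proof}
Fix a nonempty set $D$ of at most $d$ lanes. Call $e$ \emph{exposed} if it lies
in every lane of $D$ and no set of at most two tables blocks it in all of them.
For an exposed $e$, let $\mathcal F_e$ consist of the empty set and of all
$X\subseteq D$ such that a single table precedes $e$ in every lane of $X$.

Suppose that two distinct exposed tables $e,f$ have $\mathcal F_e=\mathcal F_f$.
Let $X$ be the set of lanes of $D$ in which $f$ precedes $e$. Then
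$X\in\mathcal F_e$. In the other lanes of $D$ the table $e$ precedes $f$, so
$D\setminus X\in\mathcal F_f=\mathcal F_e$. Hence at most two tables block $e$
throughout $D$, a contradiction.

So $e\mapsto\mathcal F_e$ is injective, and at most $2^{2^d}$ tables are exposed
for $D$. There are at most $k^d$ choices of $D$, since each is the image of a
map from $[d]$ to the set of lanes.
\end{proof}

For $d\ge1$ define
\[
 \kappa_h(d)=
 \begin{cases}
  h+1 & \text{if } d=1,\\
  ht+1 & \text{if } d=2t,\ t\ge1,\\
  ht & \text{if } d=2t-1,\ t\ge2.
 \end{cases}
\]

\begin{theorem}\label{copies}
\textbf{Number of Copies Needed.}

Let $h\ge2$ and $d\ge1$. In an $h$-safe wiring with $k$ lanes, all but at most
$2^{2^d}k^d$ tables have at least $\kappa_h(d)$ copies.
\end{theorem}

\begin{proof}
A table with at most $h$ copies must be first in some lane, and at most $k$
tables are first. This settles $d=1$.

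Let $d\ge2$ and $t=\lceil d/2\rceil$, and let $e$ have the property in Theorem
\ref{two}. We show by induction on $j\ge0$ that $e$ can be blocked in any set of
at most $d+jt$ of its lanes by at most $j+2$ tables. If the set has at most $d$
lanes, two tables suffice. Otherwise choose $d$ of its lanes. At most two tables
block $e$ in these, so one table blocks $e$ in at least $t$ of them. Use that
table, and apply the induction hypothesis to the at most $d+(j-1)t$ lanes that
remain.

Take $j=h-2$. Since the wiring is $h$-safe, $e$ has at least $d+(h-2)t+1$
copies. This number is $ht+1$ if $d=2t$, and $ht$ if $d=2t-1$.
\end{proof}

We can now answer the questions of the introduction.

\begin{theorem}\label{main}
\textbf{Number of Lanes of the Best Hybrid Learner.}

Fix $c>h\ge2$, and put $d=\lfloor c/h\rfloor+\lceil c/h\rceil$. Then
\[
 2^{-2^d/d}\,n^{1/d}\ \le\ K(n,c,h)\ \le\ n^{1/d}\,2^{O(\sqrt{\log n})}.
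\]
Moreover $K(n,c,h)=\Theta(n^{1/d})$ if $h$ does not divide $c$, if $c=2h$, or if
$h=2$.
\end{theorem}

\begin{proof}
Either $ht<c<h(t+1)$ with $t\ge1$, or $c=ht$ with $t\ge2$. In the first case
$d=2t+1$ and $\kappa_h(d)=h(t+1)$. In the second case $d=2t$ and
$\kappa_h(d)=ht+1$. In both cases $c<\kappa_h(d)$, so every table is an
exception in Theorem \ref{copies}. Hence $n\le2^{2^d}k^d$, which is the lower
bound.

For the upper bounds, by Theorem \ref{realize}, we need an $h$-safe scheme of
dimension $d$ with $c$ columns. In the first case Theorem \ref{odd} provides a
flat one. In the second case Theorem \ref{lift} provides one, and Theorem
\ref{flat-even} provides a flat one if $t=2$ or $h=2$.
\end{proof}

This theorem also has a reading outside learning. In cascaded group testing, a
test is an ordered list of items and returns the first defective item in the
list. Mirza, Karamchandani and Balachandran \cite[Theorem 1]{mkb} prove that a
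non-adaptive design identifies every set of at most $h+1$ defectives if and only
if, for every set of $h+1$ items, each member comes first among that set in some
test. For $n>h$ this is $h$-safety. So $K(n,c,h)$ is exactly the least number of
tests when each item may be used $c$ times. For example, $h+1$ uses per item
require $\Theta(n^{1/3})$ cascaded tests, whereas $h$-cover-free designs require
$\Theta(n^{1/2})$.

We turn to time. If no table ever hung, $k$ lanes would finish in time
$\lceil n/k\rceil$. The next theorem gives the factor lost to hanging.

\begin{theorem}\label{time}
\textbf{Time Complexity of the Best Hybrid Learner.}

Fix $h\ge2$ and a real number $\alpha>1$ that is not an integer. If
$k\to\infty$ and $n=k^{\alpha+o(1)}$, then
\[
 T(n,k,h)=\bigl(\kappa_h(\lfloor\alpha\rfloor)+o(1)\bigr)\,\frac nk .
\]
\end{theorem}

\begin{proof}
Put $d=\lfloor\alpha\rfloor$ and $c=\kappa_h(d)$. Since $k^d=o(n)$, Theorem
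\ref{copies} shows that the lanes have total length at least $(c-o(1))n$. This
gives the lower bound.

The definition of $\kappa_h$ gives $c>h$ and
$\lfloor c/h\rfloor+\lceil c/h\rceil\ge d+1$. By Theorem \ref{main},
\begin{equation}\label{few}
 K(n,\kappa_h(d),h)\le n^{1/(d+1)+o(1)} .
\end{equation}
As $\alpha<d+1$, there is an $h$-safe wiring with $k_0=o(k)$ lanes and at most
$c$ copies of each table. Put $L=\lceil cn/(k-k_0)\rceil$. Cut every lane into
consecutive pieces of length $L$, with at most one shorter piece, and make each
piece a lane. There are at most $k_0+cn/L\le k$ pieces. Cutting only removes
predecessors, so the new wiring is $h$-safe. Finally $L=(c+o(1))n/k$, because
$n/k\to\infty$.
\end{proof}

The simplest growth rule would append each new table to the ends of its lanes.
All lanes would then be ordered by age. The own-subset argument of \cite{eff}
shows that this rule gives up the whole gain.

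\begin{theorem}\label{append}
\textbf{Learners With One Common Order.}

Suppose that all $k$ lanes of an $h$-safe wiring agree with one total order on
the tables. Then for every $d\ge1$, all but at most $k^d$ tables have at least
$hd+1$ copies. In particular, if no table has more than $c$ copies, then
$n\le k^{\lceil c/h\rceil}$.
\end{theorem}

\begin{proof}
For each nonempty set of at most $d$ lanes, mark the earliest table that lies in
all of them, if there is one. At most $k^d$ tables are marked. Suppose that an
unmarked table $e$ has at most $hd$ copies. Divide its lanes into at most $h$
nonempty groups of at most $d$ lanes. The table marked for a group precedes $e$
in every lane of that group. So at most $h$ tables block $e$ everywhere,
contrary to safety.
\end{proof}

A cover-free wiring is safe under every ordering of its lanes, so it obeys this
bound too. The bound is attained by the Kautz--Singleton wiring with $hd+1$
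copies and $O(n^{1/(d+1)})$ lanes \cite{ks,iko}. Arguing as in Theorem
\ref{time}, we obtain the following optimal factors in front of $n/k$.
\[
\begin{array}{l|cccccc}
 \lfloor\alpha\rfloor & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
 \text{one common order} & h+1 & 2h+1 & 3h+1 & 4h+1 & 5h+1 & 6h+1\\
 \text{best orders} & h+1 & h+1 & 2h & 2h+1 & 3h & 3h+1
\end{array}
\]
As $\alpha$ grows, the ratio of the two rows tends to $2$.

\section{Hybrid Strategies and Evolution}\label{evolution}

In \cite{mg}, the payoff of one learner against another is the difference
between the utilities of the languages they accept. On an $h$-bounded list all
$h$-safe wirings accept the same language, so that payoff cannot separate them.
Selection among them has to act on cost.

\begin{definition}\label{game}
\textbf{Payoff Among Safe Learners.}

Let a copy of a table cost $1$, and let a lane cost $P>0$. Write
$\operatorname{cost}(S)$ for the total cost of a wiring $S$. The strategies are
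the $h$-safe wirings of $n$ tables, where wirings of equal cost count as one
strategy. The payoff of $S_1$ against $S_2$ is
\[
 E(S_1,S_2)=\operatorname{cost}(S_2)-\operatorname{cost}(S_1).
\]
\end{definition}

Following Maynard Smith and Price \cite{msp}, a strategy $S$ is
\emph{evolutionarily stable} (ESS) if every $S'\ne S$ satisfies either
$E(S,S)>E(S',S)$, or both $E(S,S)=E(S',S)$ and $E(S,S')>E(S',S')$.

\begin{theorem}\label{ess}
\textbf{The Stable Learner Is a Hybrid.}

Fix $h\ge2$ and $0<\gamma<1$ such that $\alpha=1/(1-\gamma)$ is not an integer.
Let $P=n^\gamma$ and $c=\kappa_h(\lfloor\alpha\rfloor)$. There is a unique ESS.
As $n\to\infty$ its cost is $(c+o(1))n$. Every wiring that represents it has
$o(n^{1-\gamma})$ lanes, and gives exactly $c$ copies to all but $o(n)$ tables.
\end{theorem}

\begin{proof}
Only finitely many wirings lie below any given cost, so there is a cheapest
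strategy $S$. For every other strategy $S'$ we have $E(S',S)<0=E(S,S)$ and
$E(S,S')>0=E(S',S')$. Thus $S$ is an ESS and $S'$ is not.

Put $d=\lfloor\alpha\rfloor$. Since $1/(d+1)<1-\gamma$, the bound \eqref{few}
gives
\[
 \operatorname{cost}(S)\le cn+n^{\gamma+1/(d+1)+o(1)}=cn+o(n).
\]
So a wiring that represents $S$ has $k=O(n^{1-\gamma})$ lanes, and
$k^d=O(n^{d/\alpha})=o(n)$. By Theorem \ref{copies}, all but $o(n)$ of its
tables have at least $c$ copies. The first $c$ copies of these tables already
cost $cn-o(n)$. Only $o(n)$ is left to pay for the lanes and for any further
copies, which proves the remaining assertions.
\end{proof}

The parallel learner costs $n^{1+\gamma}+n$, so it is not stable for large $n$.
If $\gamma>1/2$, then $d\ge2$ and $\kappa_h(d)<hd+1$. Theorem \ref{append} then
shows that, for large $n$, the lanes of a stable learner cannot share a common
order.

\section{Summary}\label{summary}

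Once the number of tables that a string can hang is bounded, a complete hybrid
learner can be written down without solving any halting problem. With $c>h\ge2$
copies of each table it needs $n^{1/d+o(1)}$ lanes, where
$d=\lfloor c/h\rfloor+\lceil c/h\rceil$, and no algorithmic designer can
guarantee a better exponent. The improvement over cover-free families comes from
letting different lanes order their common tables differently.

The exponent is settled in every case, but the order of magnitude is not. For
$h\ge3$ and $c=ht$ with $t\ge3$, we do not know whether $K(n,c,h)/n^{1/(2t)}$
stays bounded. The first open instance is whether nine copies of each table and
$O(n^{1/6})$ lanes can withstand three hanging tables.

\end{document}
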